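\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\pmb{w}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\title{Noether and Nesterov: The More Haste, the Less Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Conserved quantities} are a main tool for proving that gradient flow trains deep linear networks. Głuch and Urbanke suggested that their analogues might give convergence results for Nesterov's accelerated gradient flow. We prove a lower bound that limits what such results can say.

Take a linear network with four layers of width $d$, the identity as target, and a random orthogonal initialization of scale $1/d$. Nesterov's flow keeps the layers exactly balanced and drives the loss to zero, but it needs time $d^{(1/2+o(1))\log d/\log\log d}$. Gradient flow needs polynomial time. So does Nesterov's flow once its friction $3/t$ is replaced by $r/t$, for any fixed $r>3$. A super-polynomial lower bound also holds for the discrete algorithm, and for the flow on convolutional networks with i.i.d.\ Gaussian initialization.

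The cause is one more symmetry. Near the origin, Nesterov's action for a four-layer network is invariant under a joint scaling of time and weights. The corresponding conservation law sends the weights back towards the origin again and again.
\end{abstract}

\section{Introduction}

Deep linear networks are a standard model for the effect of depth on optimization, and much is known about how gradient descent (GD) and gradient flow (GF) behave on them.

One line of work rests on the fact that GF keeps consecutive layers balanced \cite{ACH,DHL}. Arora et al.\ \cite{ACGH} used this to prove fast convergence when the initial loss is below that of every rank-deficient matrix. Small random initializations are harder, because they start next to a degenerate saddle point. Luo et al.\ \cite{Luo} treated four layers and a target with equal singular values. They showed that GF from a small balanced Gaussian initialization converges in polynomial time with high probability, provided that the initial determinant has the right sign.

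A second line of work adds momentum. For wide linear networks that stay close to their initialization, momentum provably accelerates training \cite{WLA,LTP}. It also helps near {\em strict} saddle points \cite{JNJ,DGB}.

There are negative results as well. GD can need time exponential in the depth \cite{Shamir}, or in the dimension on specially built landscapes \cite{DJL}. From the identity initialization it fails on symmetric targets with a negative eigenvalue \cite{BHL}. For Nesterov's Accelerated Gradient Flow (NAGF), Ryu \cite{Ryu} constructed a convex function on which the path has infinite length. We know of no earlier result showing that momentum can cost more than a polynomial factor on a linear network.

\paragraph{Symmetries.} Głuch and Urbanke \cite{GU} derived the balance laws from Noether's theorem and extended them to second order dynamics. They asked whether this leads to convergence results for NAGF on deep linear networks. The visible obstacle is that momentum does not preserve balancedness. Marcotte, Gribonval and Peyré \cite{MGP} later determined the data-independent conservation laws of two-layer momentum flows and found that there are typically fewer than for GF.

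We find a different obstacle, which remains when balancedness is preserved exactly. The Lagrangian of NAGF used in \cite{GU} is $t^3(\frac12\|\dot\w\|^2-L(\w))$. If $L$ is homogeneous of degree four, its action is invariant under $(t,\w)\mapsto(\lambda t,\w/\lambda)$. Near the origin, and up to an additive constant, the loss of a four-layer network has degree four to leading order.

\paragraph{Our contribution.} We show that this symmetry makes NAGF super-polynomially slower than GF at learning the identity map from a random initialization. We (i) determine the logarithm of the training time, including its leading constant, (ii) extend the lower bound to the discrete algorithm, (iii) show that any larger friction constant restores polynomial time, and (iv) show that for convolutional networks the lower bound holds from i.i.d.\ Gaussian weights. By (i), no bound on the imbalance, however strong, can give NAGF a global polynomial-time guarantee like that of GF.

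We borrow three classical tools. The conserved quantity is Pohozaev's invariant, the first change of variables is due to Emden and Fowler, and the second is Levi-Civita's regularization of collisions. Our trajectories resemble the towers of bubbles that Pistoia, Soave and Tavares \cite{PST} constructed for competitive elliptic systems in dimension four. Their towers have a fixed height, whereas we must follow an initial value problem through an unbounded number of bubbles. In optimization, the critical relation between friction and degree appears in the rates of \cite{ADR} for flat convex functions, and dilated coordinates were used for convex analysis of NAGF in \cite{SRR}.

\section{Learning Setup And Main Results}

The weights are four real $d\times d$ matrices $\w=(W^{(1)},\dots,W^{(4)})$, and the loss is
\[
L(\w)=\tfrac12\big\|W^{(4)}W^{(3)}W^{(2)}W^{(1)}-I\big\|_F^2 .
\]
The weights are {\em balanced} if $W^{(h)}(W^{(h)})^T=(W^{(h+1)})^TW^{(h+1)}$ for $h=1,2,3$.

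\paragraph{Algorithms.} GF is $\dot\w=-\nabla L(\w)$, and GD is its Euler scheme with step size $\eta$. For $r\ge3$ we write NAGF($r$) for
\[
\ddot\w+\frac rt\dot\w+\nabla L(\w)=0,\qquad \dot\w(0)=0 .
\]
NAGF is the case $r=3$. The solution is unique by the usual contraction argument for $\dot\w=-t^{-r}\int_0^t\sigma^r\nabla L\,d\sigma$. It is global because $\frac12\|\dot\w\|^2+L$ decreases. NAGF is the small-step limit \cite{SBC} of Nesterov's Accelerated Gradient Descent (NAGD),
\[
\w_k=\pmb y_{k-1}-\eta\nabla L(\pmb y_{k-1}),\qquad \pmb y_k=\w_k+\tfrac{k-1}{k+2}(\w_k-\w_{k-1}),\qquad \pmb y_0=\w_0 .
\]
Fix any $\varepsilon\in(0,\frac12]$. The {\em training time} is the first time, or iteration, at which $L\le\varepsilon$.

\paragraph{Initializations.} The scale is $\alpha=d^{-a}$ for a fixed $a>0$.
\begin{itemize}
\item {\em Orthogonal} (cf.\ \cite{SMG}): $W^{(h)}(0)=\alpha Q_h$, with $Q_1,\dots,Q_4$ independent and uniform on $\mathrm{SO}(d)$.
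\item {\em Gaussian convolutional}: the $W^{(h)}(0)$ are circulant, and the entries of their first columns are i.i.d.\ $\mathcal N(0,\alpha^2/d)$. The flows keep the layers circulant. Up to a linear change of time, they are then the flows of a linear convolutional network with full-width filters \cite{GLSS}.
\end{itemize}

\paragraph{Results.} Each statement holds with probability $1-o(1)$ as $d\to\infty$.

\begin{theorem}\label{thm:sharp}
Consider the orthogonal initialization with $a\ge1$. Under NAGF the weights are balanced at all times, the loss tends to zero, and the training time is
\[
\exp\left(\Big(\frac12+o(1)\Big)\frac{\log^2d}{\log\log d}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:sep}
Consider the orthogonal initialization with any $a>0$.
\begin{enumerate}
\item[(i)] The training time is $d^{\Omega(\log d/\log\log d)}$ for NAGF, and for NAGD with every step size $\eta\in(0,1]$.
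\item[(ii)] It is $d^{O(1)}$ for GF, for GD with any small enough fixed step size, and for NAGF($r$) with any fixed $r>3$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:conv}
Consider the Gaussian convolutional initialization with any $a>0$. The training time is $d^{\Omega(\log d/\log\log d)}$ for NAGF and $d^{O(1)}$ for GF.
\end{theorem}

Below, $c$ and $C$ are positive constants that may change from line to line and depend at most on $r$. We write $f\asymp g$ if $cg\le f\le Cg$. The scale $\alpha$ is always smaller than a suitable constant.

\section{Orthogonal Symmetry Leads To Independent Blocks}\label{sec:blocks}

\paragraph{Symmetry.} Let $O_0,\dots,O_4$ be orthogonal with $O_4=O_0$. The map $W^{(h)}\mapsto O_hW^{(h)}O_{h-1}^T$ is an isometry that preserves the loss and balancedness. It therefore commutes with all our algorithms.

\paragraph{Implications.} Let $Q=Q_4Q_3Q_2Q_1$, which is uniform on $\mathrm{SO}(d)$. After conjugating all layers we may assume that $Q$ is block diagonal, with $2\times2$ rotations as blocks and one more entry $1$ if $d$ is odd. Let $Z$ have the same form, with $Z^4=Q$. Put $O_0=I$ and $O_h=ZO_{h-1}Q_h^T$. Then $O_4=I$, and the symmetry turns every layer into $\alpha Z$.

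Identify a block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$ with $z=x+iy$, so that transposition becomes conjugation. If all layers equal the same block diagonal matrix of this form, the gradient in every layer has the blocks $\bar z^3(z^4-1)$. Hence the layers stay equal and normal. In particular they stay balanced, and each block evolves on its own.

Substitute $z=e^{i\pi/4}\zeta$. Then $\zeta$ follows the chosen algorithm for the potential
\[
U(\zeta)=\tfrac18|1+\zeta^4|^2=\tfrac18+\tfrac14\re\zeta^4+\tfrac18|\zeta|^8,\qquad F(\zeta):=\nabla U(\zeta)=\bar\zeta^3+|\zeta|^6\zeta .
\]
In coordinates $\zeta=x+iy$,
\begin{equation}\label{eq:xy}
F=x\,(x^2-3y^2+|\zeta|^6)+iy\,(y^2-3x^2+|\zeta|^6).
\end{equation}
A $2\times2$ block contributes $8U$ to the loss, and the $1\times1$ block contributes $4U$. Since $U$ is invariant under conjugation and multiplication by $i$, we may assume that
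\begin{equation}\label{eq:init}
\zeta(0)=\alpha e^{i\theta/4},\qquad \theta\in[0,\pi].
\end{equation}
We call $\theta$ the {\em angle} of the block. It is the angular distance from $-1$ to the corresponding eigenvalue of $Q$.

\begin{lemma}\label{lem:angles}
With probability $1-o(1)$ all angles exceed $1/(d\log d)$. Any given interval in $[0,\pi]$ of length at least $(\log^2d)/d$ contains the angle of a $2\times2$ block with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The angles of the $2\times2$ blocks form a determinantal point process \cite[Chapter 3]{Meckes}. Its kernel is the orthogonal projection of $L^2[0,\pi]$ onto the span of $\cos(j\theta)$ for even $d$, or of $\cos((j+\frac12)\theta)$ for odd $d$, where $0\le j<\lfloor d/2\rfloor$. Integrating the diagonal of the kernel, the expected number of points in an interval of length $\lambda$ is at most $d\lambda/\pi$ and equals $d\lambda/(2\pi)+O(\log d)$. The variance is at most the mean, since the kernel is symmetric. Apply the inequalities of Markov and Chebyshev.
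\end{proof}

\begin{lemma}\label{lem:gf}
Let $\theta>0$ and $\epsilon\in(0,\frac12)$. GF, and GD with a small enough fixed step size, have $U\le\epsilon$ after a time polynomial in $1/\alpha$, $1/\theta$ and $\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
For later use we let the four layers have different blocks $z_1,\dots,z_4$. Under GF their product $P$ satisfies
\begin{equation}\label{eq:gf}
\dot P=-\Lambda\,(P-1),\qquad \Lambda=\sum_h\prod_{k\ne h}|z_k|^2 .
\end{equation}
So $P$ moves along the segment from $-\alpha^4e^{i\theta}$ to $1$, on which $|P|\ge c\alpha^4\theta$. For equal layers $\Lambda=4|P|^{3/2}$, and the claim for GF follows.

For GD with small $\eta$ and $|\zeta|\le\frac12$, equation \eqref{eq:xy} shows that one step multiplies $xy$ by
\[
1+2\eta(|\zeta|^2-|\zeta|^6)+O(\eta^2|\zeta|^4)\ge1+\eta|\zeta|^2\ge1+2\eta xy .
\]
Initially $xy\ge c\alpha^2\theta$. So after polynomially many steps an iterate has $\frac12<|\zeta|\le\frac35$, and there $|F|\ge c$. For small $\eta$, every step from the compact set $\{U\le1\}$ lowers $U$ by at least $\frac\eta2|F|^2$. All later iterates therefore have $U\le\frac18+C\alpha^4-c\eta$. For $\alpha$ small in terms of $\eta$ this gives $|\zeta|^4\ge c\eta$. Then $|F|^2=8|\zeta|^6U\ge c\eta^{3/2}U$, and $U$ decays geometrically.
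\end{proof}

\section{Scale Symmetry Leads To Slow Escape}\label{sec:scale}

\paragraph{Symmetry.} Drop the constant and the term of degree eight from $U$. The action of NAGF becomes $\int t^3(\frac12|\dot\zeta|^2-\frac14\re\zeta^4)\,dt$. It is invariant under $(t,\zeta)\mapsto(\lambda t,\zeta/\lambda)$.

\paragraph{Generator.} The generator is $(t,-\zeta)$. It becomes a translation of time in the variables
\[
s=\log(\alpha t),\qquad v=t\zeta .
\]
A prime denotes $d/ds$. With $\gamma=r-3$, NAGF($r$) reads
\begin{equation}\label{eq:ef}
v''+\gamma v'=(1+\gamma+R)\,v-\bar v^3,
\end{equation}
where $R=-|v|^2|\zeta|^4$. We will also use \eqref{eq:ef} with other complex functions $R$, to account for discretization and for imbalance.

\paragraph{Conserved Quantity.} We have
\begin{equation}\label{eq:H}
H:=\tfrac12|v'|^2-\tfrac{1+\gamma}2|v|^2+\tfrac14\re v^4,\qquad H'=-\gamma|v'|^2+\re(Rv\bar v').
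\end{equation}
So $H$ is conserved when $\gamma=0$ and $R=0$. To make use of it we square $v$. Where $v\ne0$, put
\[
q=v^2=X+iY,\qquad p=\frac{v'}{\bar v},\qquad b=\im p,\qquad \omega=\frac{\re q^2}{2|q|^2}=\frac12-\frac{Y^2}{|q|^2}\in\Big[-\frac12,\frac12\Big].
\]
The definition of $H$ becomes
\begin{equation}\label{eq:speed}
|p|^2=1+\gamma-\omega|q|+2H/|q| .
\end{equation}
Insert \eqref{eq:ef} and \eqref{eq:speed} into $p'=(v''\bar v-|v'|^2)/\bar q$. This gives
\begin{equation}\label{eq:qp}
q'=2|q|p,\qquad p'+\gamma p=-\bar q+\omega q+\Err,\qquad \Err:=\frac q{|q|}\Big(R-\frac{2H}{|q|}\Big).
\end{equation}
The imaginary parts are
\begin{equation}\label{eq:Yb}
Y'=2|q|b,\qquad b'+\gamma b=(1+\omega)Y+\im\Err .
\end{equation}
By \eqref{eq:init}, as $s\to-\infty$ we have $q\to0$, $H\to0$ and $p\to e^{i\theta/2}$.

\paragraph{Implications.} {\em Informally:} Let $\gamma=0$ and $R=0$. For $\theta=0$ the solution is the bubble $\zeta=\alpha/(1+\alpha^2t^2/8)$, which collapses into the origin. For small $\theta$ the collapse leaves a remainder of size about $\alpha\theta$. The law $H=0$ forces this remainder to be almost perpendicular to the direction of collapse. But $U(i\zeta)=U(\zeta)$, so the perpendicular direction is a direction of collapse too, and the process repeats on a time scale that is $1/\theta$ times longer. Each round multiplies the angle only by about $\log(1/\theta)$, so there are many rounds.

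{\em More formally:} Put
\[
\ell=\log\frac1\theta,\qquad \Psi(x)=\frac{x^2}{2\log x},\qquad \mu=\min(1,\alpha t).
\]
In the rest of this section $\theta$ is small, and $o(1)$ refers to $\theta\to0$, uniformly in everything else.

\begin{lemma}\label{lem:tower}
Let $\zeta:[0,T]\to\mathbb C\setminus\{0\}$ be $C^1$ and piecewise $C^2$, with \eqref{eq:init} and $\dot\zeta(0)=0$. Assume that \eqref{eq:ef} holds with $\gamma=0$, and that on $(0,T]$
\begin{equation}\label{eq:hyp}
|R|\le\theta^3\mu\qquad\text{and}\qquad Y\le\ell^{-3}.
\end{equation}
\begin{enumerate}
\item[(a)] Throughout, $|\zeta|\le2\alpha$, $|q|\le3\mu^2$, $|p|\le2$ and $|H|\le\theta^{3/2}|q|$. Moreover $|\zeta|\ge\alpha/2$ for $s\le0$, and $|q|\ge c\theta$ for $s\ge0$.
\item[(b)] $\log(\alpha T)\le(1+o(1))\Psi(\ell)$. If $Y=\ell^{-3}$ at time $T$, then $\log(\alpha T)=(1+o(1))\Psi(\ell)$.
\item[(c)] Let $m,n$ be real functions with $m'=2|q|n$ and $|n'|\le|m|$ for $0\le s\le\log(\alpha T)$. Then $|m|+|n|$ stays below $\theta^{-3/2}$ times its value at $s=0$.
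\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\log(\alpha T)\le\ell^2$, because (b) for the truncated path shows that $\ell^2$ is never reached. We use a third time variable $\tau=\int_{-\infty}^s2|q|\,ds$. By \eqref{eq:qp}, $dq/d\tau=p$.

{\em Step 1: the start.} Equation \eqref{eq:ef} says that
\begin{equation}\label{eq:residual}
\ddot\zeta+\tfrac3t\dot\zeta+\bar\zeta^3=R\zeta/t^2 .
\end{equation}
Multiply by $t^3$ and integrate. As long as $\alpha t\le1$ and $|\zeta|\le\frac32\alpha$, we get $|\dot\zeta|\le\frac{27}{32}\alpha^3t+\frac12\theta^3\alpha^2$. Hence $|\zeta-\zeta(0)|<\alpha/2$ for all $s\le0$. In this range $|q|\asymp\tau\asymp e^{2s}$.

{\em Step 2: $H$ stays negligible.} Let $B=\theta+\int_{-\infty}^sY\,ds$. We claim that
\begin{equation}\label{eq:boot}
Y>0,\qquad \tfrac14B\le b\le\tfrac32B,\qquad |q|\le3,\qquad |p|\le2 .
\end{equation}
This holds near $s=-\infty$. As long as it holds, $Y\ge\theta\tau/4$, so $|q|\ge c\theta$ for $s\ge0$. Since $|H'|\le|R||q||p|$, we have $|H|\le C\theta^3e^{3s}$ for $s\le0$ and $|H|\le C\theta^3\ell^2$ for $s\ge0$. Therefore
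\[
|\Err|\le|R|+2|H|/|q|\le C\theta^2\ell^2\mu,\qquad \int|\Err|\,ds\le C\theta^2\ell^4=o(\theta).
\]
Now \eqref{eq:Yb}, \eqref{eq:speed} and $Y^2/|q|\le\ell^{-3}$ give
\begin{equation}\label{eq:improved}
b=\sin\frac\theta2+o(\theta)+\int_{-\infty}^s(1+\omega)Y\,ds,\qquad |p|^2=1-\frac{|q|}2+O(\ell^{-3}).
\end{equation}
These imply \eqref{eq:boot} with strict inequalities. So \eqref{eq:boot} holds throughout, and (a) follows.

Both $Y$ and $B$ increase. From $B'=Y\le\frac32\tau B$ we get $Y+B\asymp\theta$ at $s=0$. Hence $B\le C\theta+\ell^2\cdot\ell^{-3}\le2/\ell$ throughout.

{\em Step 3: $X$ oscillates.} By \eqref{eq:improved}, the bound $b\le3/\ell$ and the real part of \eqref{eq:qp},
\[
\Big(\frac{dX}{d\tau}\Big)^2=1-\frac{|X|}2+O(\ell^{-2}),\qquad\text{and}\qquad \frac{d^2X}{d\tau^2}=-\frac14\sgn X+o(1)\quad\text{if }|X|\ge1 .
\]
Inside $[-1,1]$ the coordinate $X$ thus moves monotonically, with $\frac12\le|dX/d\tau|\le2$. It first goes from $0$ to $1$. Then it alternates between {\em excursions} outside $[-1,1]$, each of $\tau$-length $4\sqrt2+o(1)\in[5,6]$, and {\em crossings} of $[-1,1]$. During a crossing
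\begin{equation}\label{eq:ds}
ds=\big(1+O(|X|+\ell^{-2})\big)\frac{|dX|}{2|q|}.
\end{equation}

Before the first excursion $X\asymp\tau$. With Step 1 this shows that $s\le C$ during that phase, and that the first excursion starts at a time $s_1$ with $|s_1|\le C$. On an $s$-interval of bounded length, $Y+B$ and $|m|+|n|$ change by bounded factors. So the lemma is proved if no excursion starts by time $T$.

Otherwise let $s_1<\dots<s_J$ be the starting times of the excursions. {\em Cycle} $j$ consists of the $j$-th excursion and the crossing that follows it. Cycle $J$ may be incomplete. Let $S_j$ be the $s$-length of cycle $j$, and put
\[
N_j=(Y+B)(s_j),\qquad \ell_j=\log(1/N_j).
\]
We know that $\ell_1=\ell+O(1)$ and $\log\ell-2\le\ell_j\le\ell$.

{\em Step 4: one cycle.} The excursion has bounded $s$-length, so $Y+B\le CN_j$ during it. At its end $Y\ge Y(s_j)+\frac54B(s_j)\ge N_j$. During the crossing we therefore have $|q|\ge\max(|X|,N_j)$, and \eqref{eq:ds} gives
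\begin{equation}\label{eq:Supper}
S_j\le\ell_j+O(1).
\end{equation}
Let the crossing start at $\tau_0$. Until $X$ vanishes, $\tau-\sigma\le2|X(\sigma)|$ for $\tau_0\le\sigma\le\tau$. Using $dY/d\tau\le\frac32B$ and $dB/d\tau=Y/(2|q|)$, we obtain
\[
Y(\tau)\le CN_j+\frac32\int_{\tau_0}^\tau\frac{\tau-\sigma}{2|q(\sigma)|}\,Y(\sigma)\,d\sigma\le CN_j+\frac32\int_{\tau_0}^\tau Y(\sigma)\,d\sigma .
\]
By Gronwall's inequality $Y\asymp N_j$ on this half of the crossing. By \eqref{eq:ds} this half has $s$-length $\asymp\ell_j$. So at the moment $\tau_1$ at which $X=0$,
\begin{equation}\label{eq:kick}
B\asymp N_j\ell_j .
\end{equation}
On the second half $\tau-\tau_1\le2|X|$, and therefore
\[
B'=Y\le CN_j+\tfrac32(\tau-\tau_1)B\le CN_j+3|q|B .
\]
Here $\int|q|\,ds=\frac12\int d\tau\le1$. Gronwall's inequality and \eqref{eq:Supper} now give
\begin{equation}\label{eq:Nupper}
Y+B\le CN_j\ell_j\quad\text{throughout cycle }j .
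\end{equation}
The upper bounds \eqref{eq:Supper} and \eqref{eq:Nupper} hold for an incomplete cycle as well. For a complete cycle, $|q|\le|X|+CN_j\ell_j$ and \eqref{eq:ds} give $S_j\ge\ell_j-\log\ell_j-O(1)$. Together with \eqref{eq:Supper}--\eqref{eq:Nupper} this shows that
\begin{equation}\label{eq:rec}
\ell_{j+1}=\ell_j-\log\ell_j+O(1),\qquad S_j=\ell_j+O(\log\ell_j)\qquad(j<J).
\end{equation}

{\em Step 5: all cycles.} The $\ell_j$ tend to infinity uniformly as $\theta\to0$, and $\Psi'(x)\sim x/\log x$. So \eqref{eq:rec} gives $S_j=(1+o(1))(\Psi(\ell_j)-\Psi(\ell_{j+1}))$. Summing,
\[
\log(\alpha T)=(1+o(1))\big(\Psi(\ell_1)-\Psi(\ell_J)\big)+O(\ell).
\]
This proves the upper bound in (b). If $Y=\ell^{-3}$ at time $T$, then \eqref{eq:Nupper} gives $\ell_J=O(\log\ell)$, which proves the equality.

For (c), fix a cycle and let $m_0,n_0$ be the values at its start (or at $s=0$, if that is later). Put $\tilde B=|n_0|+\int|m|\,ds$ and $\tilde Y=|m_0|+\int\tilde B\,d\tau$. Then $|n|\le\tilde B$ and $|m|\le\tilde Y$. Also $d\tilde Y/d\tau=\tilde B$ and $0\le\tilde B'\le\tilde Y$. Given Step 3 and \eqref{eq:Supper}, such inequalities are all that the proof of \eqref{eq:Nupper} used. Hence cycle $j$ multiplies $|m|+|n|$ by at most $C\ell_j$. By \eqref{eq:rec}, $J=o(\ell)$ and
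\[
\prod_{j\le J}C\ell_j\le C^J\ell\,e^{\ell_1-\ell_J}\le\theta^{-1-o(1)}.\qedhere
\]
\end{proof}

\subsection{The flow}

\begin{lemma}\label{lem:flow}
Let $\alpha\le\theta^{4/5}$. Under NAGF, $Y$ first reaches $\ell^{-3}$ at $s=(1+o(1))\Psi(\ell)$. Until then $|\zeta|\le2\alpha$.
\end{lemma}
\begin{proof}
The hypotheses of Lemma~\ref{lem:tower} hold for small $T$. By (b) they cannot hold forever. As long as they hold, (a) keeps $\zeta$ away from zero and gives $|R|=|q||\zeta|^4\le48\alpha^4\mu^2\le\frac12\theta^3\mu$. So the first one to fail is the bound on $Y$, and (b) says when this happens.
\end{proof}

\subsection{The discrete algorithm}

\begin{lemma}\label{lem:discrete}
Let $\alpha\le\theta^4$ and $\eta\le1$. The iterates of NAGD satisfy $|\zeta_k|\le3\alpha$ as long as $\alpha k\sqrt\eta\le e^{(1-o(1))\Psi(\ell)}$.
\end{lemma}
\begin{proof}
Put $\delta=\sqrt\eta$, $t_k=k\delta$, $\Delta_0=0$ and $\Delta_k=\zeta_k-\zeta_{k-1}$. The algorithm is
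\begin{equation}\label{eq:nagd}
\Delta_{k+1}=\tfrac{k-1}{k+2}\Delta_k-\delta^2F(\xi_k),\qquad \xi_k=\zeta_k+\tfrac{k-1}{k+2}\Delta_k .
\end{equation}
Define a path by $\zeta(0)=\zeta_0$ and by letting $\dot\zeta$ interpolate the values $\dot\zeta(t_k)=\Delta_k/\delta$ linearly. Then $\zeta(t_k)=\zeta_k-\frac12\Delta_k$, and so $|\xi_k-\zeta(t_k)|\le\frac32\delta|\dot\zeta(t_k)|$. On $(t_k,t_{k+1})$,
\begin{equation}\label{eq:acc}
\ddot\zeta=-\frac3{t_{k+2}}\dot\zeta(t_k)-F(\xi_k).
\end{equation}
Define $R$ by \eqref{eq:residual}. Assume that the hypotheses of Lemma~\ref{lem:tower} hold up to $t_k$, which is vacuous for $k=0$. Let $t\in(t_k,t_{k+1}]$, $\mu=\mu(t)$ and $\rho=|\zeta(t_k)|$. We claim that
\begin{equation}\label{eq:grid}
\rho\le C\mu/t,\qquad |\dot\zeta(t_k)|\le C\rho\mu^2/t .
\end{equation}
This is clear for $k=0$. For $k\ge1$ we have $t\asymp t_k$, and the first bound follows from (a). The bound $|p|\le2$ gives $t_j|\dot\zeta(t_j)|\le3|\zeta(t_j)|$ for $j\le k$. This proves the second bound if $\alpha t_k\ge1$, and it also gives $|\xi_j|\le C\alpha$. If $\alpha t_k<1$, then \eqref{eq:nagd} gives $|\dot\zeta(t_k)|\le t_k\max_{j<k}|F(\xi_j)|\le C\alpha^3t_k$. This suffices because $\rho\ge\alpha/2$.

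Recall that $\delta\le1$ and $\mu/t\le\alpha$. From \eqref{eq:acc} and \eqref{eq:grid} we get, in turn,
\[
|\xi_k-\zeta(t_k)|\le C\alpha\rho,\qquad |\ddot\zeta|\le C\rho\mu^2/t^2,\qquad |\zeta(t)-\zeta(t_k)|\le C\alpha\rho .
\]
In particular $|\zeta(t)|\asymp\rho$, and
\[
\frac{|R\,\zeta(t)|}{t^2}\le3\left|\frac{\dot\zeta(t)}t-\frac{\dot\zeta(t_k)}{t_{k+2}}\right|+\big|\bar\zeta(t)^3-F(\xi_k)\big|\le C\frac{\rho\mu^2}{t^3}+C\alpha\rho^3 .
\]
Hence $|R|\le C\alpha\mu\le\theta^3\mu$ up to $t_{k+1}$. By induction the hypotheses of Lemma~\ref{lem:tower} hold until $Y$ reaches $\ell^{-3}$. Until then $|\zeta_k|\le(1+C\alpha)|\zeta(t_k)|\le3\alpha$. Part (b) finishes the proof.
\end{proof}

\section{Broken Scale Symmetry Leads To Convergence}

We turn to upper bounds for NAGF($r$), with $r\ge3$ and $\theta\in(0,\pi]$. The scale symmetry is broken by the term of degree eight, and also by the extra friction $\gamma$.

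\paragraph{Monotone Quantity.} Both effects have the same sign. By \eqref{eq:H},
\begin{equation}\label{eq:Ht}
\tilde H:=H+\tfrac18t^4|\zeta|^8\qquad\text{satisfies}\qquad \tilde H'=-\gamma|v'|^2-\tfrac12t^4|\zeta|^8 .
\end{equation}
So $\tilde H<0$ for all $t>0$. In particular $v$ never vanishes.

\paragraph{Implications.} Let $t_*$ be the first time at which $|\zeta|=\frac12$.

\begin{lemma}\label{lem:exit}
We have $1/\alpha<t_*<\infty$. If $r>3$, then $\alpha t_*\le(C/\theta)^C$. If $r=3$, then $\log(\alpha t_*)\le C\theta^{-1/2}$. If $r=3$, $\alpha\le\theta^{4/5}$ and $\theta\to0$, then $\log(\alpha t_*)\le(1+o(1))\Psi(\ell)$.
\end{lemma}
\begin{proof}
As in Step 1 above, $|\zeta|\le\frac32\alpha$ and $|\dot\zeta|\le C\alpha^3t$ for $\alpha t\le1$. By \eqref{eq:xy}, each of $x$ and $y$ then solves an equation $\ddot f+\frac rt\dot f=O(\alpha^2)f$. So each keeps half of its initial value while $\alpha t\le c$. At the end of this interval $Y=2t^2xy\ge c\theta$.

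From now on let $t\le t_*$. Since $\tilde H<0$, we have $R-2H/|q|\ge-\frac34|q||\zeta|^4$. By \eqref{eq:Yb}, as long as $Y\ge0$,
\[
Y'=2|q|b,\qquad b'+\gamma b\ge Y/4 .
\]
So $Y$ and $b$ stay positive, $Y$ increases, and $Y\ge c\theta$ at $s=0$. Suppose that $Y=Y_0$ at $s=s_0$. For $s\ge s_0$ we get
\begin{equation}\label{eq:blower}
b\ge\tfrac14Y_0(s-s_0)\quad\text{if }\gamma=0,\qquad b\ge cY_0\min(s-s_0,1)\quad\text{if }\gamma>0 .
\end{equation}
Moreover $(\log Y)'\ge2b$, because $|q|\ge Y$. If $\gamma=0$ or $Y_0\ge1$, it follows that $Y$ doubles within $s$-time $CY_0^{-1/2}$. The successive doubling times are summable, while $Y\le t^2/4$ cannot blow up. Hence in these cases
\begin{equation}\label{eq:blowup}
\log(\alpha t_*)\le s_0+CY_0^{-1/2}.
\end{equation}
For $r=3$, apply this at $s_0=0$ to get the first bound. Apply it with $Y_0=\ell^{-3}$, at the time given by Lemma~\ref{lem:flow}, to get the second.

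Let $r>3$. We have $|v'|\ge e^s/2$ while $\alpha t\le c$, so \eqref{eq:Ht} gives $\tilde H\le-c$ for $s\ge0$. On the other hand $\tilde H\ge-\frac{1+\gamma}2|q|-\frac14|q|^2$. Therefore $|q|\ge c$ and $Y'\ge cb$ for $s\ge0$. By \eqref{eq:blower}, $Y$ doubles within bounded $s$-time, however small it is. Unless $t_*$ comes first, it reaches $1$ by $s=C\log(C/\theta)$, and then \eqref{eq:blowup} applies.
\end{proof}

\begin{lemma}\label{lem:conv}
For $\epsilon\in(0,\frac12)$ we have $U\le\epsilon$ at all times $t\ge t_*(\epsilon^{-1}\log t_*)^C$.
\end{lemma}
\begin{proof}
The energy $E=\frac12|\dot\zeta|^2+U$ satisfies $\dot E=-\frac rt|\dot\zeta|^2$. So $\zeta$ and $\dot\zeta$ are bounded, and $D:=\frac18-E$ is nondecreasing. In the original variables,
\[
\tilde H=-t^4D+t^3\re(\bar\zeta\dot\zeta)-\tfrac\gamma2t^2|\zeta|^2 .
\]
We have $|\zeta|\ge\frac14$ on an interval of length $c$ before $t_*$. So \eqref{eq:Ht} gives $\tilde H(t_*)\le-ct_*^3$. Also $\re(\bar\zeta\dot\zeta)\ge0$ at $t_*$, and $t_*>1/\alpha$ is large. Hence $D\ge c/t_*$ for all $t\ge t_*$.

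Return to $z=e^{i\pi/4}\zeta$. For $t\ge t_*$ we have $|z^4-1|<1$. After multiplying $z$ by a power of $i$, we may assume that $|\arg z|<\pi/8$ for all these $t$. Then $U\asymp|z-1|^2$ and $|z|^4\ge4D$. Consequently
\[
\re\big[(\bar z-1)\,\bar z^3(z^4-1)\big]=|z-1|^2\re\big[\bar z^3(1+z+z^2+z^3)\big]\ge c|z|^3|z-1|^2\ge cD^{3/4}U .
\]
The function $V=\re[(\bar z-1)\dot z]$ therefore satisfies
\[
|V|\le CE,\qquad \dot V\le2|\dot z|^2+CE/t-cD^{3/4}E .
\]
Integrate over $[t,2t]$ and use $\int_t^{2t}|\dot z|^2\le t\,(E(t)-E(2t))$. This gives
\[
E(t)-E(2t)\ge cD(t)^{3/4}E(2t)-CE(t)/t .
\]
Since $D(t)^{3/4}\ge ct^{-3/4}$ and $t$ is large, we conclude that $E(2t)\le(1-cD(t)^{3/4})E(t)$.

While $D$ is below a small constant, this implies $D(2t)\ge cD(t)^{3/4}\ge D(t)^{7/8}$. So $D$ exceeds that constant after $O(\log\log t_*)$ doublings of time. Each further doubling reduces $E$ by a constant factor.
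\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Balancedness was shown in Section~\ref{sec:blocks}. By Lemma~\ref{lem:angles}, the smallest angle lies between $1/(d\log d)$ and $(\log^2d)/d$. So it has $\ell=(1+o(1))\log d$, and every block has $\alpha\le\theta^{4/5}$. By Lemma~\ref{lem:flow}, the block with the smallest angle contributes $1-o(1)$ to the loss until time $e^{(1-o(1))\Psi(\log d)}$.

Conversely, $\log(1/\alpha)=o(\Psi(\log d))$. So Lemma~\ref{lem:exit} gives $t_*\le e^{(1+o(1))\Psi(\log d)}$ for all blocks. Lemma~\ref{lem:conv} shows that the loss tends to zero, and with $\epsilon=\varepsilon/(8d)$ it gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\beta=\min(a/4,1/2)$. By Lemma~\ref{lem:angles} some block has $\theta\in[d^{-\beta},2d^{-\beta}]$, and so $\alpha\le\theta^4$. Part (i) follows from Lemmas~\ref{lem:flow} and~\ref{lem:discrete}. All angles exceed $1/(d\log d)$, so part (ii) follows from Lemmas~\ref{lem:gf}, \ref{lem:exit} and~\ref{lem:conv}.
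\end{proof}

\section{Phase Symmetry Leads To Stability Under Imbalance}

The discrete Fourier transform diagonalizes all circulant matrices. At each frequency the layers have eigenvalues $z_1,\dots,z_4$, and these evolve on their own. The frequencies strictly between $0$ and $d/2$ start from independent circular complex Gaussians of variance $\alpha^2$. Each of them contributes $|z_1z_2z_3z_4-1|^2$ to the loss, together with its conjugate. Put $z_h=e^{i\pi/4}\zeta_h$ and $\Pi=\zeta_1\zeta_2\zeta_3\zeta_4$. NAGF becomes
\begin{equation}\label{eq:four}
\ddot\zeta_h+\frac3t\dot\zeta_h+(1+\Pi)\prod_{k\ne h}\bar\zeta_k=0 .
\end{equation}
The layers are no longer balanced. Among $d$ frequencies we can only expect one whose imbalance is polynomially small, and we must control it while the weights become super-polynomially small.

\paragraph{Symmetry.} The loss is unchanged if the $\zeta_h$ are multiplied by phases whose product is one.

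\paragraph{Conserved Quantity.} Let $v_h=t\zeta_h$. By \eqref{eq:four},
\begin{equation}\label{eq:vh}
\bar v_hv_h''=|v_h|^2-(1+\Pi)\,\bar v_1\bar v_2\bar v_3\bar v_4 .
\end{equation}
The imaginary part does not depend on $h$. So the differences of the angular momenta $\im(\bar v_hv_h')$ are conserved, a case of the laws in \cite{MGP}. They vanish at $s=-\infty$, so all four layers have the same angular momentum $M(s)$.

\paragraph{Implications.} The four moduli therefore solve the same scalar equation, and we can compare them.

\begin{lemma}\label{lem:imbalance}
Let $\theta$ be small and $\alpha\le\theta$. Assume that $\Pi(0)=\alpha^4e^{i\theta}$ and $\big||\zeta_h(0)|/\alpha-1\big|\le\theta^5$ for all $h$. Then $|\Pi|\le16\alpha^4$ as long as $\alpha t\le e^{(1-o(1))\Psi(\ell)}$.
\end{lemma}
\begin{proof}
By the symmetry we may assume that all $\zeta_h(0)$ have argument $\theta/4$. Let $\zeta=\Pi^{1/4}$ be the continuous branch that satisfies \eqref{eq:init}. Define $v,q,p,\omega,H$ from it as before, with $\gamma=0$. Put
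\[
\rho_h=|v_h|,\quad \rho=|v|,\quad g_h=\frac{v_h'}{v_h},\quad g=\frac{v'}v=\avg_hg_h,\quad \kappa=\max_{h,k}\Big(\Big|\frac{\rho_h}{\rho_k}-1\Big|+|g_h-g_k|\Big).
\]
We have $v''/v=\avg_h(v_h''/v_h)-\avg_h(g_h-g)^2$. By \eqref{eq:vh}, $v$ thus solves \eqref{eq:ef} with
\[
R=-\avg_h(g_h-g)^2-\frac{\bar q^2}{\rho^2}\Big((1+\Pi)\avg_h\frac{\rho^2}{\rho_h^2}-1\Big).
\]
The numbers $\rho^2/\rho_h^2$ have product one, so their average is $1+O(\kappa^2)$ for small $\kappa$. Hence
\begin{equation}\label{eq:Rbound}
|R|\le\max_{h,k}|g_h-g_k|^2+C|q|\,(\kappa^2+|\zeta|^4).
\end{equation}

First let $\alpha t\le1$. Integrating \eqref{eq:four} as in Step 1 gives $|\zeta_h|\asymp\alpha$ and $|\dot\zeta_h|\le C\alpha^3t$. The forces on $\zeta_h$ and $\zeta_k$ differ by at most $C\alpha^2|\zeta_h-\zeta_k|$. By Gronwall's inequality, $|\zeta_h-\zeta_k|\le C\theta^5\alpha$ and $|\dot\zeta_h-\dot\zeta_k|\le C\theta^5\alpha^3t$. Since $g_h=1+t\dot\zeta_h/\zeta_h$, we get $\kappa\le C\theta^5$ and $|g_h-g_k|\le C\theta^5\mu^2$. So $|R|\le C\theta^4\mu$ in this range.

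Now let $s\ge0$, and continue as long as \eqref{eq:hyp} and $\kappa\le\theta^2$ hold. By Lemma~\ref{lem:tower}(a) no $v_h$ vanishes, and \eqref{eq:Rbound} gives $|R|\le C\theta^4$. So the bound on $R$ is not the first to fail. We show that the bound on $\kappa$ is not the first either.

The real part of \eqref{eq:vh} reads
\[
\rho_h''=\rho_h+M^2\rho_h^{-3}-A\rho_h^{-1},\qquad A=\re[(1+\Pi)\bar q^2]=(2\omega+O(\theta^4))\rho^4 .
\]
Let $\psi=\im g=M\avg_h\rho_h^{-2}$. Since $|g|=|p|\le2$, we have $M^2/\rho^4=\psi^2+O(\theta^2)$. Let $u=\rho_h-\rho_k$. The mean value theorem, \eqref{eq:ef} and \eqref{eq:speed} give, respectively,
\begin{align*}
u''&=\big(1-3\psi^2+2\omega\rho^2+O(\theta^2)\big)u,\\
\rho''/\rho&=1+\psi^2-2\omega\rho^2+O(\theta^3),\\
(\rho'/\rho)^2&=1-\psi^2-\omega\rho^2+O(\theta^{3/2}).
\end{align*}
Put $m=\rho u$ and $n=m'/(2\rho^2)$. In $n'$ the constants and the terms in $\psi^2$ cancel:
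\[
n'=\frac1{2\rho}\Big(u''+\frac{\rho''}\rho u-2\Big(\frac{\rho'}\rho\Big)^2u\Big)=\Big(\omega+\frac{O(\theta^{3/2})}{\rho^2}\Big)m .
\]
As $\rho^2\ge c\theta$, this gives $|n'|\le|m|$. At $s=0$ we have $|m|+|n|\le C\theta^5$. By Lemma~\ref{lem:tower}(c), $|m|+|n|\le C\theta^{7/2}$ throughout. Therefore
\[
\frac{|u|}\rho=\frac{|m|}{\rho^2}\le C\theta^{5/2},\qquad \frac{|u'|}\rho\le2|n|+\frac{2|u|}\rho\le C\theta^{5/2}.
\]
Since $g_h=\rho_h'/\rho_h+iM/\rho_h^2$ and $|g_h|\le3$, we conclude that $\kappa\le C\theta^{5/2}<\theta^2$.

So the first bound to fail is the one on $Y$. Parts (a) and (b) of Lemma~\ref{lem:tower} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\vartheta=d^{-\min(a,1/17)}$. At a frequency strictly between $0$ and $d/2$, consider the event that initially
\[
|\zeta_1|\in[\alpha/4,\alpha/2],\qquad |\zeta_h|/|\zeta_1|\in[1,1+\vartheta^5]\ \ (h=2,3,4),\qquad \arg\Pi\in[\vartheta,2\vartheta].
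\]
These events are independent, each has probability at least $c\vartheta^{16}$, and $d\vartheta^{16}\to\infty$. So one of them occurs with probability $1-o(1)$. Lemma~\ref{lem:imbalance} applies to that frequency, with $|\Pi(0)|^{1/4}$ in place of $\alpha$. This proves the lower bound.

GF conserves the differences $|z_h|^2-|z_k|^2$. At any frequency, real or complex, a given difference is below $\alpha^2d^{-3}$ in absolute value with probability $O(d^{-3/2})$. So with probability $1-o(1)$ none of them is. At every frequency and time, the three largest $|z_h|^2$ then exceed $\alpha^2d^{-3}$. Hence $\Lambda\ge\alpha^6d^{-9}$ in \eqref{eq:gf}, which proves the upper bound.
\end{proof}

\section{Conclusions}

Conservation laws restrict the optimization path, and the restriction can work against the algorithm. Under GF the balance laws help the weights past the saddle point at the origin. Under NAGF on four layers, the law that comes from scaling time keeps them near it for a super-polynomial time, even when the balance laws hold exactly. Any fixed amount of extra friction breaks this law and restores polynomial time.

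Several questions remain open.

\paragraph{Other initializations.} Our proofs use that the network splits into complex scalar blocks. We make no claim about dense i.i.d.\ Gaussian matrices, where further directions may offer a faster escape. Our initializations also do not satisfy the condition on the initial loss in \cite{ACGH}, so guarantees for NAGF under that condition are not excluded.

\paragraph{Other depths.} For depth $K\ge3$ the scale symmetry occurs at friction $r=(K+2)/(K-2)$. We also used that a right angle maps one direction of collapse to another, which holds when four divides $K$. Which pairs $(K,r)$ have super-polynomial training time?

\paragraph{Noise.} Lemma~\ref{lem:tower} tolerates any perturbation that satisfies \eqref{eq:hyp}. We do not know whether the slowdown survives mini-batch noise.

\end{document}
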